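\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Zs}{\mathsf Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\clip}{\mathsf T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tavg}{t_{\mathrm{avg}}}
\newcommand{\TV}{\mathrm{TV}}

\title{PL Optimization with Markovian Noise:\\ A Relaxation Time per Sample and a Mixing Time per Step}
\author{Claude}
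\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smooth Polyak--\L{}ojasiewicz (PL) objectives with constant $\mu$ and condition number $\kappa$, whose gradients are sampled along a Markov chain. Convergence bounds for this problem are usually stated through the mixing time $\tmix$. The accuracy of a stationary average, however, is controlled by the relaxation time $\trel$, which can be smaller by an arbitrary factor. We determine what each time scale costs. If the noise has stationary $p$-th moment at most $\sigma^p$, $p\in(1,2]$, and $\kappa\gtrsim\log\tmix$, the minimax number of transitions needed for accuracy $\epsilon$ is
\[
\widetilde\Theta\Big(\kappa\,\trel\,\big(\sigma^2/\mu\epsilon\big)^{p/(2(p-1))}+\kappa\,\tmix\Big).
\]
A clipped stochastic gradient method that updates after every sample attains it with high probability in every dimension.

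Our main theorem is the lower bound for the second term. It holds on \emph{every} stationary chain whose average mixing time exceeds its relaxation time by a logarithmic factor. It applies to all randomized algorithms, even with a known kernel, observed states, smooth sample losses and bounded noise. In particular, a spectral gap cannot replace total-variation mixing. There is a reversible chain with $\trel=2$ on which PL optimization takes $e^{\Theta(\kappa)}$ transitions, although polynomially many suffice for convex sample losses. The proof shows that any iterate that makes progress carries a trace of the recently visited states, and that smooth losses can amplify this trace until progress stops.
\end{abstract}

\section{Introduction}

In random-walk decentralized learning, Markov chain Monte Carlo and system identification, an optimizer receives its data from a single trajectory $Z_0,Z_1,\dots$ of a Markov chain with kernel $P$ and invariant law $\pi$. The basic method is stochastic gradient descent (SGD),
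\[
x_{t+1}=x_t-\alpha_t\,g(x_t,Z_t),\qquad \int g(x,z)\,\pi(dz)=\nabla f(x).
\]
Its analyses typically lose a factor of the total-variation mixing time $\tmix$ relative to independent sampling \cite{duchi,even,beznosikov}. For PL objectives, Sarkar, Chakrabartty and Aggarwal \cite{sarkar} proved the high-probability rate $\widetilde O(\tmix/T)$, improving on \cite{kar}. Under a $p$-th moment condition they obtained $\widetilde O(d(\tmix/T)^{2(p-1)/p})$ with a block method. They gave lower bounds with the same powers of $\tmix/T$, and asked for a robust method that is fully online and for a theory beyond uniform ergodicity.

Those lower bounds use chains whose mixing time is comparable to the relaxation time $\trel$, the inverse spectral gap. They therefore do not say which of the two is responsible. The difference can be very large. On an expander with $2^\ell$ vertices, $\trel=O(1)$ and $\tmix\asymp\ell$. Samplers on function spaces can have a spectral gap without mixing in total variation at all \cite{hairer}. For estimating one gradient from a stationary trajectory, the gap is all that is needed \cite{lezaud,paulin}. This leaves a basic question:
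\begin{quote}
\emph{Does optimization need the chain to mix, or only to have a spectral gap?}
\end{quote}

We show that it needs the chain to mix, and to do so again for almost every step of descent. On any stationary chain that is still far from mixed after $m\gg\trel$ steps, every algorithm needs
\[
\Omega\big(\kappa m/\log(\kappa m)\big)
\]
transitions, as long as $m\le e^{c\kappa}$. We also show that this is the only role of the mixing time. After about $\kappa$ mixing times, the achievable error is
\[
\widetilde O\Big(\frac{\sigma^2}{\mu}\Big(\frac{\kappa\,\trel}{T}\Big)^{2(p-1)/p}\Big).
\]

\subsection{Technical challenge and proof novelty}

\paragraph{Why hiding information in fixed states fails.}
A standard lower bound places useful gradients in a set of states that the chain seldom enters. If $\trel=O(1)$ and the noise has bounded variance, this cannot cause much delay: at every fixed $x$, a short stationary average estimates $\nabla f(x)$ accurately. Our oracle has to be accurate at each point chosen in advance and misleading at the points that the algorithm chooses.

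\paragraph{Traces.}
The objective has a sequence of hidden directions $u_1,u_2,\dots$, which must be found in order. In state $i$ the oracle does not reveal $u_k$. It reveals at most a \emph{token} $u_k+a_k\xi_k(i)$, where $\xi_k(i)$ is a random vector attached to that state. A bounded query $x$ computed from the tokens of a set $S$ of states satisfies
\[
\sum_{i\in S}\ip{\xi_k(i)}{x}\approx a_k\ip{u_k}{x}.
\]
Progress along $u_k$ thus leaves a trace of size $a_k$. Until the chain has mixed, the current state can recognize the states in $S$ as possible recent predecessors, so the loss can react to the trace. For a fixed $x$, only a negligible fraction of states react.

\paragraph{Smooth amplification.}
A smooth loss can react to a weak trace only weakly. We design the reaction so that the next direction is revealed only through tokens of the same states, with an amplitude $a_{k+1}$ larger than $a_k$ by a constant factor. After $O(\log(\kappa m))$ directions, $m$ tokens no longer suffice to find the next one, and the algorithm must wait until the chain forgets $S$. The difficulty is that the answers must be gradients of smooth functions and must lie \emph{exactly} in the span of the tokens, since any discrepancy could be used to cancel the trace. A signed combination of two smoothed maxima achieves this (Lemma~\ref{lem:proxy}).

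\subsection{Contributions}
\begin{enumerate}
\item A lower bound of $\kappa$ mixing times, up to a logarithm, on every chain whose mixing time is well above its relaxation time (Theorem~\ref{thm:lower}).
\item A time-uniform high-probability bound for one-sample clipped SGD with $\trel$ in the statistical term (Theorem~\ref{thm:upper}). It has no dimension factor and does not assume uniform ergodicity.
\item The minimax complexity jointly in $\kappa,\sigma,p,\epsilon,\trel$ and $\tmix$, up to logarithms (Theorem~\ref{thm:minimax}).
\item An exponential separation between convex and nonconvex sample losses when only a spectral gap is available (Corollary~\ref{cor:gap}).
\end{enumerate}

\section{Related work}

Table~\ref{tab:related} lists the closest results.

\begin{table}[ht]
\centering\small
\caption{Transitions needed for PL accuracy $\epsilon$, without logarithms. Here $b_\epsilon=(\sigma^2/\mu\epsilon)^{p/(2(p-1))}$, with $p=2$ for light tails. Rows marked $*$ suppress the dependence on $\kappa$ and on the growth constants of the noise.}
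\label{tab:related}
\begin{tabularx}{\textwidth}{@{}lXll@{}}
\toprule
Work & Sampling and noise & Upper bound & Lower bound\\
\midrule
\cite{ouwang} & independent, $p$-th moment & $\kappa b_\epsilon$ & $\kappa b_\epsilon$\\
\cite{kar}$^*$ & uniform mixing, light tails & $\tmix^2b_\epsilon$ & \\
\cite{sarkar}$^*$ & uniform mixing, light tails & $\tmix b_\epsilon$ & $\tmix b_\epsilon$ for SGD, $\trel\asymp\tmix$\\
\cite{sarkar}$^*$ & uniform mixing, $p$-th moment & $d^{p/(2(p-1))}\tmix b_\epsilon$ & $\tmix b_\epsilon$, $\trel\asymp\tmix$\\
This paper & separate $\trel$ and $\tmix$, $p$-th moment & $\kappa(\trel b_\epsilon+\tmix)$ & $\kappa(\trel b_\epsilon+\tmix)$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Markovian first-order methods.}
Lower bounds involving the mixing time appear in \cite{duchi,nagaraj,beznosikov,sarkar}, and Even \cite{even} gives bounds involving hitting times. We know of no earlier lower bound for PL optimization or stationary points that grows with the mixing time while the spectral gap and the noise level stay fixed. For linear stochastic approximation, Mou et al.\ \cite{mou} show that the leading error is governed by the asymptotic covariance. Heavy-tailed convex problems under averaged mixing conditions are treated in \cite{tyurin}. Our upper bound combines conditioning on a delayed iterate, as in \cite{duchi,even,sarkar}, with standard clipping estimates \cite{sadiev} and a moment expansion in the style of \cite{nrr}.

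\paragraph{Lower bounds with independent samples.}
Chains of hidden directions and soft projections come from \cite{carmon,arjevani}. Tight PL lower bounds were proved in \cite{yue} for exact gradients and in \cite{masiha,ouwang} for independent noise. Our bound on the term $\kappa\trel b_\epsilon$ adapts this technique to a sticky chain.

\paragraph{Tracing and adaptivity.}
That an accurate high-dimensional estimate must correlate with its samples is the fingerprinting principle \cite{dwork}, which underlies hardness results in adaptive data analysis \cite{hardt}. Losses that read the training sample off the iterate are used in \cite{amir}. Those works concern a data set that is reused. Here every sample is new, and the link to earlier samples is the memory of the chain. The smoothed maximum that we use is Nesterov's \cite{nesterov}.

\section{Problem formulation and assumptions}

Write $f^\star=\inf f$ and $\Delta(x)=f(x)-f^\star$. Norms are Euclidean. The letters $c,C$ denote positive universal constants, and $c_p,C_p$ may depend on $p$. Their values can change between occurrences.

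\begin{assumption}[Objective]\label{ass:f}
The function $f:\R^d\to\R$ has an $L$-Lipschitz gradient, satisfies $\|\nabla f(x)\|^2\ge2\mu\Delta(x)$ for all $x$, and has $\Delta(0)\le\Delta_0$. We put $\kappa=L/\mu\ge1$.
\end{assumption}

Smoothness gives $\|\nabla f(x)\|^2\le2L\Delta(x)$, and the descent inequality then gives
\begin{equation}\label{eq:sqrt}
\sqrt{\Delta(y)}\le\sqrt{\Delta(x)}+\sqrt{L/2}\,\|y-x\|.
\end{equation}

\begin{assumption}[Stationary moment]\label{ass:moment}
For some $p\in(1,2]$ and all $x$,
\[
\int g(x,z)\,\pi(dz)=\nabla f(x),\qquad \int\|g(x,z)-\nabla f(x)\|^p\,\pi(dz)\le\sigma^p .
\]
\end{assumption}

The main lower bound holds for a much smaller class of oracles.

\begin{assumption}[Smooth losses and bounded noise]\label{ass:smooth}
We have $g(x,z)=\nabla_xF(x,z)$ and $f(x)=\int F(x,z)\,\pi(dz)$. Every $F(\cdot,z)$ is $L$-smooth, and $\|g(x,z)-\nabla f(x)\|\le\sigma$ for all $x,z$.
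\end{assumption}

\begin{definition}[Time scales]
The chain is exogenous and lives on a standard Borel space $\Zs$. Let $\Pi$ be the operator $h\mapsto\int h\,d\pi$, and set
\[
\trel=1+\sum_{j\ge1}\|P^j-\Pi\|_{L^2(\pi)\to L^2(\pi)},\qquad
\beta(m)=\sup_{t\ge0}\E\|P^m(Z_t,\cdot)-\pi\|_{\TV}.
\]
The average mixing time is $\tavg(\theta)=\min\{m\ge1:\beta(m)\le\theta\}$; see \cite{wolfer}. As in \cite{sarkar}, $\tmix\ge1$ is a valid uniform mixing time if $\sup_z\|P^m(z,\cdot)-\pi\|_{\TV}\le2^{-\lfloor m/\tmix\rfloor}$ for all $m$.
\end{definition}

\begin{remark}[Relations between the time scales]
For a reversible chain, $\trel$ is the inverse absolute spectral gap. For a uniformly ergodic chain, $\tavg(\theta)\le C\tmix\log(2/\theta)$, and interpolation between $L^1$ and $L^\infty$ gives $\trel\le C\tmix$. For a reversible $V$-uniformly ergodic chain with $\E V(Z_0)<\infty$, both $\trel$ and $\tavg(\theta)$ are finite \cite{roberts}, although $\tmix$ need not be.
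\end{remark}

\begin{definition}[Algorithms]
A $(T,Q)$-algorithm knows $P$ and all problem parameters, and may be randomized. At each time $t=0,\dots,T-1$ it observes $Z_t$ and evaluates $g(\cdot,Z_t)$ at up to $Q$ adaptively chosen points. It then returns a point $\widehat x$. We call $T$ its number of transitions.
\end{definition}

Our lower bounds hold for every $Q$. Our upper bounds use $Q=1$ and never look at the states.

\section{Sharp upper and lower bounds}

\subsection{Upper bound for one-sample clipped SGD}

Let $\clip_\lambda$ be the Euclidean projection onto the centered ball of radius $\lambda$.

\begin{definition}[Clipped SGD in phases]\label{def:alg}
Fix $\delta\in(0,1/2]$, and put $x_0=0$, $K=\lceil600\kappa\rceil$ and $\eta=1/(100L)$. Phase $i=1,2,\dots$ uses
\[
\epsilon_i=2^{-i}\Delta_0,\quad \gamma_i=\frac{\sqrt{\mu\epsilon_i}}{10},\quad
b_i=\max\Big\{1,\Big(\frac{\sigma}{\gamma_i}\Big)^{\frac p{p-1}}\Big\},\quad
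\lambda_i=16\gamma_ib_i,\quad \delta_i=\frac{\delta}{2i^2}.
\]
Let $m_i$ be the least integer $m\ge\tavg(\delta_i/(2K))$ with $m\ge4000\,\trel b_i\log(2Km/\delta_i)$. The phase consists of blocks $0,1,\dots,K$, each of $m_i$ steps
\[
x_{t+1}=x_t-\alpha_t\clip_{\lambda_i}\big(g(x_t',Z_t)\big).
\]
The stepsize is $\eta/(16b_im_i)$ in block $0$ and $\eta/m_i$ afterwards. The \emph{plain} method queries $x'_t=x_t$. The \emph{anchored} method does so in block $0$; in each later block it queries the iterate at which the preceding block began.
\end{definition}

Both methods update after every sample and store $O(1)$ vectors. Upper bounds on $\trel$ and $\tavg$ may be used in place of their values.

\begin{theorem}[High-probability upper bound]\label{thm:upper}
Let Assumptions~\ref{ass:f} and~\ref{ass:moment} hold, with $\trel<\infty$ and $\beta(m)\to0$. Use the anchored method, or use the plain method if every $g(\cdot,z)$ is $L$-Lipschitz. With probability at least $1-\delta$, simultaneously for all $\epsilon\in(0,\Delta_0]$, we have $\Delta(x_t)\le\epsilon$ for all
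\[
t\ge C_p\,\kappa\,\trel\,(b_\epsilon+I)\log\frac{\kappa\trel(b_\epsilon+I)}{\delta}
+C\kappa I\;\tavg\Big(\frac{c\,\delta}{\kappa I^2}\Big),
\]
where $b_\epsilon=(\sigma^2/\mu\epsilon)^{p/(2(p-1))}$ and $I=1+\lceil\log_2(\Delta_0/\epsilon)\rceil$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof.

\subsection{A lower bound for every chain}

\begin{theorem}[A mixing time per step]\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $(Z_t)$ be any stationary Markov chain, and let $m\ge2$ be an integer with
\[
\beta(2m)\ge\tfrac12,\qquad C\,\trel\log(\kappa m)\le m\le e^{c\kappa}.
\]
For every $Q$ there is a dimension $d$ such that every $(T,Q)$-algorithm with
\[
T\le \frac{c\,\kappa\,m}{\log(\kappa m)}
\]
satisfies, on some instance of Assumptions~\ref{ass:f} and~\ref{ass:smooth} driven by this chain,
\[
\Pp\Big(\Delta(\widehat x)>c\min\{\Delta_0,\sigma^2/L\}\Big)\ge\tfrac34 .
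\]
This remains true if each query also returns $F(x,Z_t)$. If $\Zs$ is finite, one can take $d\le(\kappa mQ)^C\log|\Zs|$.
\end{theorem}

Appendix~\ref{app:lower} contains the proof. The chain starts in equilibrium, so the bound is not a burn-in effect. On a bounded-degree expander with $2^\ell$ vertices and $C\log\kappa\le\ell\le e^{c\kappa}$, it gives $\Omega(\kappa\ell/\log(\kappa\ell))$ transitions in a dimension polynomial in $\kappa$, $\ell$ and $Q$. With independent samples, Theorem~\ref{thm:upper} reaches the same accuracy in $\widetilde O(\kappa^2)$ steps when $\sigma^2=L\Delta_0$.

\subsection{The minimax complexity}

For $2\le\rho\le\tau$, consider all instances of Assumptions~\ref{ass:f} and~\ref{ass:moment}, in all dimensions, whose chain is stationary, has $\trel\le\rho$, and has valid uniform mixing time $\tau$. Fix $Q$. Let $T^\star$ be the least $T$ for which $(T,Q)$-algorithms can achieve $\Delta(\widehat x)\le\epsilon$ with probability at least $1/2$ on all these instances.

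\begin{theorem}[Minimax complexity]\label{thm:minimax}
If $\kappa\ge C\log\tau$ and $0<\epsilon\le c\min\{\Delta_0,\sigma^2/\mu\}$, then
\[
c_p\,\kappa\Big(\rho\,b_\epsilon+\frac{\tau}{\log(\kappa\tau)}\Big)\le T^\star\le\widetilde O\big(\kappa(\rho\,b_\epsilon+\tau)\big).
\]
Here $\widetilde O$ hides a constant depending on $p$ and logarithms of $\kappa,\rho,b_\epsilon$ and $\Delta_0/\epsilon$. The lower bound uses only finite reversible chains.
\end{theorem}

Appendix~\ref{app:minimax} contains the proof.

\section{Relaxing total-variation mixing}

Suppose that we keep the spectral gap and drop mixing altogether. An example is the stationary linear system
\begin{equation}\label{eq:ar}
Z_{t+1}=\tfrac12Z_t+\tfrac{\sqrt3}{2}W_{t+1}\qquad\text{on }\R^{\mathbb N},
\end{equation}
where all coordinates of all $W_t$ are independent standard Gaussians. It is reversible, and the Hermite expansion gives $\|P^j-\Pi\|=2^{-j}$. Hence $\trel=2$. The empirical correlation of the coordinates of $Z_0$ and $Z_m$ converges to $2^{-m}\ne0$, so $\beta(m)=1$ for every $m$.

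\begin{corollary}[A spectral gap alone]\label{cor:gap}
Let the chain be stationary, with $\trel<\infty$ and $\beta(m)\ge1/2$ for all $m$. Let $\kappa\ge C\log(2\trel)$, $\sigma^2=L\Delta_0$ and $\epsilon=c_1\Delta_0$, where $c_1$ is a sufficiently small universal constant. Consider the number of transitions needed to reach accuracy $\epsilon$ with probability $1/2$, uniformly over dimensions, under Assumptions~\ref{ass:f} and~\ref{ass:smooth}.
\begin{enumerate}
\item[(i)] It lies between $e^{c\kappa}$ and $\trel e^{C\kappa}$.
\item[(ii)] If every $F(\cdot,z)$ is also convex, it is at most $C\kappa^3\trel$.
\end{enumerate}
\end{corollary}

Appendix~\ref{app:gap} contains the proof.

\begin{remark}[Stationary points]
By the PL inequality, a point with $\Delta(x)>c_1\Delta_0$ has $\|\nabla f(x)\|^2>2c_1\mu\Delta_0$. Choose $\mu=\gamma^2/(2c_1\Delta_0)$. For small $\gamma$, finding a point with $\|\nabla f(x)\|\le\gamma$ along \eqref{eq:ar} then takes $\exp(\Omega(L\Delta_0/\gamma^2))$ transitions. With independent samples the cost is polynomial in $1/\gamma$ \cite{arjevani}.
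\end{remark}

\section{Proof roadmap}

\paragraph{Upper bound.}
The gradients in a block are compared with gradients at the start of the preceding block. Mixing is used once per block, to decouple that point from the samples. Their fluctuation is then bounded using $\trel$ alone (Lemma~\ref{lem:bernstein}). Each block acts as one inexact gradient step.

\paragraph{Lower bounds.}
Appendix~\ref{app:objective} builds a PL function with $\Theta(\kappa)$ hidden directions. Lemma~\ref{lem:memory} turns the failure of mixing into a sparse relation that contains all pairs of recent states. Lemma~\ref{lem:proxy} constructs smooth substitutes for the hidden coordinates that respond to traces of related states. Lemma~\ref{lem:regular} shows that the resulting losses are admissible, and Lemma~\ref{lem:query} shows that their gradients reveal only tokens. The term $\kappa\rho b_\epsilon$ comes from the same objective with a three-state chain.

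\section{Conclusion}

Markovian dependence has two separate costs in PL optimization. Averaging out noise costs a relaxation time per effective sample. Adapting the queries to past data costs a mixing time per descent step, up to a logarithm. One-sample clipped SGD pays no more than these two costs, up to logarithms, and in the worst case no algorithm avoids either.

Some questions remain. We have not matched the logarithmic factors. The oracle that proves the term $\kappa\rho b_\epsilon$ is not Lipschitz, so we do not claim that this term is optimal under Assumption~\ref{ass:smooth}. The losses in Theorem~\ref{thm:lower} are smooth in $x$ but only measurable in $z$, and regularity in $z$ may allow weaker notions of mixing. Kernels that depend on the iterate are not treated here.

\appendix

\section{Proof of Theorem~\ref{thm:upper}: the upper bound}\label{app:upper}

\begin{lemma}[Dimension-free moment bound]\label{lem:bernstein}
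Let the chain be stationary. Let $h:\Zs\to\R^d$ satisfy $\Pi h=0$, $\|h\|\le\Lambda$ and $\int\|h\|^2d\pi\le v\le\Lambda^2$. For $S=\sum_{t<n}h(Z_t)$ and every even $q\ge2$,
\[
(\E\|S\|^q)^{1/q}\le2\big(\sqrt{qn\trel v}+q\trel\Lambda\big).
\]
\end{lemma}

\begin{proof}
Expand $\|S\|^q$ as a sum, over $q$-tuples of times, of products of $q/2$ inner products. Each sorted tuple $t_1\le\dots\le t_q$ comes from at most $q!$ tuples.

Evaluate one product from the latest time to the earliest. At the first member of a pair, tensor with $h(z)$; at the second, contract that tensor factor with $h(z)$. By the Markov property, the expectation is
\[
\Pi A_1P^{t_2-t_1}A_2\cdots P^{t_q-t_{q-1}}A_q\one .
\]
The operators act on tensor-valued functions in $L^2(\pi)$. Each $A_i$ multiplies by a linear map that depends linearly on $h(z)$ and has norm at most $\|h(z)\|$. The operator $P^j-\Pi$ acts coordinatewise, so it has the same norm as on scalar functions.

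Substitute $P^j=\Pi+(P^j-\Pi)$ and expand. Each of the at most $2^q$ terms splits into runs of $A_i$'s bounded on both sides by $\Pi$. A run of length one vanishes, since $\Pi h=0$. A run of length $l\ge2$ has norm at most $v\Lambda^{l-2}$ times the product of $\|P^j-\Pi\|$ over its internal gaps $j$.

Suppose there are $k\le q/2$ runs. Summing over the $q-k$ internal gaps contributes at most $\trel^{q-k}$. The starting times of the runs can be chosen in at most $(n+q)^k/k!$ ways. Since $q!/k!\le q^{q-k}$,
\[
\E\|S\|^q\le2^q\max_{k\le q/2}\big(q(n+q)\trel v\big)^k(q\trel\Lambda)^{q-2k}.
\]
Both $\sqrt{q(n+q)\trel v}$ and $q\trel\Lambda$ are at most $\sqrt{qn\trel v}+q\trel\Lambda$.
\end{proof}

Fix a phase and drop its index from $\gamma,b,\lambda,m$. Define
\[
G(x)=\clip_\lambda\nabla f(x),\qquad \bar g(x)=\int\clip_\lambda g(x,z)\,\pi(dz).
\]

\begin{lemma}[Clipping]\label{lem:clip}
For all $x$, $\|\bar g(x)-G(x)\|\le\gamma+\|G(x)\|/8$ and $\int\|\clip_\lambda g(x,\cdot)-\bar g(x)\|^2d\pi\le32\gamma^2b$.
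\end{lemma}

\begin{proof}
We have $\sigma^p\le\gamma^pb^{p-1}$ and $\sigma\le\lambda/16$, and $\clip_\lambda$ is $1$-Lipschitz. If $\|\nabla f(x)\|\ge\lambda/2$, the bias is at most $\sigma\le\|G(x)\|/8$. Otherwise put $\xi=g(x,\cdot)-\nabla f(x)$. The bias is then at most
\[
\int\|\xi\|\one\{\|\xi\|>\lambda/2\}\,d\pi\le\sigma^p(\lambda/2)^{1-p}\le\gamma .
\]
The variance is at most $\int\|\clip_\lambda g(x,\cdot)-G(x)\|^2d\pi\le(2\lambda)^{2-p}\sigma^p\le32\gamma^2b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The good event.}
Let $w_r$ be the iterate at the start of block $r$ of phase $i$, and let $w_{K+1}$ be the last iterate of the phase. Call block $r\ge1$ good if every initial partial sum of
\[
\clip_\lambda g(w_{r-1},Z_t)-\bar g(w_{r-1})
\]
over that block has norm at most $m\gamma$.

Let $t_0$ be the first time of block $r-1$. Given the history up to $t_0$, the point $w_{r-1}$ is fixed. The law of the states in block $r$ is then within $\|P^m(Z_{t_0},\cdot)-\pi\|_{\TV}$ of the stationary law. Apply Lemma~\ref{lem:bernstein} with $v=32\gamma^2b$, $\Lambda=32\gamma b$, and $q$ the least even integer that is at least $\log(2Km/\delta_i)$. Since $m\ge2000\,q\trel b$,
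\[
2e\big(\sqrt{qm\trel v}+q\trel\Lambda\big)\le m\gamma .
\]
By Markov's inequality, the block is bad with probability at most $\beta(m)+me^{-q}\le\delta_i/K$. Hence all blocks of all phases are good with probability at least $1-\delta$. The rest of the proof is deterministic on this event.

\emph{One block.}
Put $G_r=G(w_r)$ and $A_r=\|G_r\|+2\gamma$. Let $D_r$ be the largest distance from $w_r$ reached in block $r$, including at its endpoint. We claim that $D_r\le2\eta A_r$. For $r=0$, the smaller stepsize gives $D_0\le\eta\gamma$.

Let $r\ge1$ and assume the claim for $r-1$. Since $\|G_r-G_{r-1}\|\le LD_{r-1}$ and $\eta L=1/100$, we have $D_{r-1}\le3\eta A_r$. Write the iterate after $j$ steps of block $r$ as $w_r-\eta(\frac jmG_r+e_j)$. Moving each query to $w_{r-1}$ changes its clipped gradient by at most $L(D_{r-1}+D_r)$ for the plain method, and by zero for the anchored one. Goodness and Lemma~\ref{lem:clip} therefore give
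\[
\|e_j\|\le2\gamma+\tfrac18\|G_r\|+3LD_{r-1}+LD_r .
\]
Thus $D_r\le\eta(\frac98A_r+0.09A_r+LD_r)$, which proves the claim. Substituting back gives
\[
\|e_m\|\le\tfrac14\|G_r\|+3\gamma .
\]

If $\|G_r\|\ge12\gamma$, then $\|e_m\|\le\|G_r\|/2$. The vector $G_r$ is parallel to $\nabla f(w_r)$ and no longer than it, so smoothness gives
\[
\Delta(w_{r+1})\le\Delta(w_r)-\tfrac\eta4\|G_r\|^2\le\Delta(w_r)-0.0036\,\epsilon_i/\kappa .
\]
If $\|G_r\|<12\gamma$, then $G_r=\nabla f(w_r)$. In this case $\|\nabla f(w_{r+1})\|\le13\gamma$, and the PL inequality gives $\Delta(w_{r+1})\le\epsilon_i$.

\emph{One phase.}
By \eqref{eq:sqrt} and the bound on $D_r$, every iterate $x$ of block $r$ satisfies
\[
\sqrt{\Delta(x)}\le1.02\sqrt{\Delta(w_r)}+0.003\sqrt{\epsilon_i}.
\]
Suppose $\Delta(w_0)\le2\epsilon_i$. Then $\Delta(w_1)\le3\epsilon_i$. The two cases above give $\Delta(w_r)\le3\epsilon_i$ for all $r$, and $\Delta(w_{K+1})\le\epsilon_i$. All iterates of the phase have gap at most $4\epsilon_i$.

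By induction on $i$, all iterates after phase $I$ have gap at most $4\epsilon_{I+1}\le\epsilon$. Finally,
\[
m_i\le\tavg\big(\delta_i/(2K)\big)+C\trel b_i\log(K\trel b_i/\delta_i),\qquad \sum_{i\le I}b_i\le I+C_pb_\epsilon .
\]
Summing $(K+1)m_i$ over $i\le I$ gives the stated time.
\end{proof}

\section{The hard objective}\label{app:objective}

Fix a nondecreasing $C^\infty$ function $s$ with $s=0$ on $(-\infty,1/4]$ and $s=1$ on $[1/2,\infty)$. Put
\[
\Phi(t)=1-\frac{(1-t)^2}{36},\qquad r(w)=\frac{w}{\sqrt{1+\|w\|^2/16}}\quad(w\in\R^D).
\]
We have $\|r\|<4$, and the first two derivatives of $r$ have universally bounded operator norms. In this appendix and the next two, $x=(x_1,\dots,x_J)$ has $J\ge8$ blocks in $\R^D$, which we call \emph{levels}. Given $u_1,\dots,u_J\in\R^D$, set $r_k=r(x_k)$, $y_k=\ip{u_k}{r_k}$ and $y_0=1$. Define
\begin{equation}\label{eq:f}
H(y)=\sum_{k=1}^J\big[1-s(y_{k-1})\Phi(y_k)\big],\qquad
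f(x)=H(y)+\sum_{k=1}^J(\|x_k\|-4)_+^2 .
\end{equation}
The $k$-th summand of $H$ is \emph{link} $k$, and the last sum is the \emph{penalty}.

Call a function \emph{tame} if it, its gradient and the Lipschitz constant of its gradient are bounded by universal constants. A fixed smooth function of a bounded number of tame functions is tame. Consider a sum of $J$ tame functions, the $k$-th depending only on levels $k-1$ and $k$. Separating odd from even $k$ shows that the sum is $C$-smooth and has gradient norm at most $C\sqrt J$.

\begin{lemma}[PL geometry]\label{lem:pl}
Suppose $3/4\le\|u_k\|\le5/4$ for all $k$. Then $f$ is $C$-smooth, $f^\star=0$, $f(0)\le J$, and $\|\nabla f\|^2\ge2c_0f/J$ for a universal $c_0>0$. If $y_k\le1/4$ for all $k>J/2$, then $f(x)>J/4$.
\end{lemma}

\begin{proof}
We have $|y_k|\le5$, so $\Phi(y_k)$ and all links lie in $[0,1]$. The links are tame and the penalty is $2$-smooth. The value $0$ is attained by taking each $x_k$ parallel to $u_k$ with $y_k=1$. Under the last hypothesis, at least $J/2-1$ links equal $1$. Only the PL inequality remains.

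With the last term absent for $k=J$,
\[
\partial_kH=-s(y_{k-1})\,\frac{1-y_k}{18}-s'(y_k)\Phi(y_{k+1}).
\]
If all $y_k\ge1/2$, then $\|\nabla H\|^2=H/9$. Otherwise the first $k$ with $y_k<1/2$ has $\partial_kH\le-1/36$. In both cases $\|\nabla H\|^2\ge cH/J$.

The $k$-th block of $\nabla f$ is $U+V$, where
\[
U=\partial_kH\cdot Dr(x_k)u_k,\qquad V=2(\|x_k\|-4)_+\hat x_k,\qquad \hat x_k=x_k/\|x_k\|.
\]
The matrix $Dr(x_k)$ multiplies vectors orthogonal to $x_k$ by $(1+\|x_k\|^2/16)^{-1/2}$, and multiplies $x_k$ by the cube of this number. Also $\partial_kH\le0$ when $y_k<1$, and $\partial_kH\ge0$ when $y_k\ge1$.

Thus $\ip UV<0$ is possible only if $\|x_k\|>4$ and $0<y_k<1$. In that case $\ip{u_k}{\hat x_k}<1/\sqrt8\le\|u_k\|/2$, and applying $Dr(x_k)$ does not increase the cosine with $\hat x_k$. Hence always $\ip UV\ge-\|U\|\|V\|/2$, so $\|U+V\|^2\ge(\|U\|^2+\|V\|^2)/2$.

If $\|x_k\|\le5$, then $\|U\|\ge c|\partial_kH|$. Otherwise $\|V\|\ge2\ge c|\partial_kH|$. Summing over $k$ gives
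\[
\|\nabla f\|^2\ge c\Big(\|\nabla H\|^2+\sum_k(\|x_k\|-4)_+^2\Big)\ge 2c_0f/J.\qedhere
\]
\end{proof}

\paragraph{Scaling.}
Let $C_1\ge c_0$ be a universal smoothness bound for $f$ and for the losses of Lemma~\ref{lem:regular} below. Given $\epsilon\le\Delta_0/4$ and $\kappa$ large, take
\[
J=\lfloor c_0\kappa/C_1\rfloor,\qquad A=4\epsilon/J,
\]
and replace $f(x)$ by $Af(x\sqrt{L/(C_1A)})$. Scale the losses and the oracle in the same way. The new objective satisfies Assumption~\ref{ass:f}. An unscaled value above $J/4$ becomes a gap above $\epsilon$. Squared gradient norms are multiplied by
\begin{equation}\label{eq:scale}
\frac{4L\epsilon}{C_1J}\le C\mu\epsilon .
\end{equation}
We work in unscaled units from now on.

\begin{lemma}[Adaptive inner products]\label{lem:gauss}
Let $\chi_1,\dots,\chi_n$ be independent $N(0,I_D/D)$ vectors, independent of a random element $\Omega$. Let $M\le D$. Suppose each of $q_1,\dots,q_M$ is a measurable function of $\Omega$ and of the inner products of all $\chi_i$ with the earlier $q$'s. Then, with probability at least $1-2nMe^{-D\theta^2/(2M)}$, we have $|\ip{\chi_i}{q_t}|\le\theta\|q_t\|$ for all $i,t$.
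\end{lemma}

\begin{proof}
Apply Gram--Schmidt to the $q_t$, choosing a new orthogonal unit vector measurably whenever $q_t$ lies in the current span. This gives orthonormal $e_1,\dots,e_M$. Given $\Omega$ and the inner products with $e_1,\dots,e_{t-1}$, the vector $e_t$ is fixed. The components of the $\chi_i$ orthogonal to $e_1,\dots,e_{t-1}$ are still independent centered Gaussians with variance $1/D$ in each direction. So each $\ip{\chi_i}{e_t}$ is $N(0,1/D)$. With the stated probability all of them are at most $\theta/\sqrt M$ in absolute value, and Cauchy--Schwarz finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}: a mixing time per step}\label{app:lower}

Throughout this appendix the chain is stationary and $N=\kappa m$. The hypotheses let us assume that $\kappa$, and hence $N$, exceeds any given universal constant.

\subsection{Recognizing the recent past}

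\begin{definition}[Memory]\label{def:memory}
The chain has \emph{memory} $(m,\theta)$ if there are a measurable labeling $\iota:\Zs\to\{1,\dots,n\}$ and a symmetric relation $\sim$ on the labels such that:
\begin{enumerate}
\item[(i)] $\pi\{z:\iota(z)\sim i\}\le\theta$ for every label $i$;
\item[(ii)] with probability at least $1/4$, $\iota(Z_t)\sim\iota(Z_{t'})$ for all $0\le t,t'<m$.
\end{enumerate}
\end{definition}

\begin{lemma}[An unmixed chain has memory]\label{lem:memory}
If $\beta(2m)\ge1/2$ and $m\ge C\trel\log N$, then the chain has memory $(m,N^{-14})$.
\end{lemma}

\begin{proof}
Let $\mu_j$ be the law of $(Z_0,Z_j)$ and let $\pi^2=\pi\otimes\pi$, so that $\beta(j)=\|\mu_j-\pi^2\|_{\TV}$. Let $R_j$ be a positive set in the Hahn decomposition of $\mu_j-N^{18}\pi^2$. Then $\pi^2(R_j)\le N^{-18}$, and $\mu_j\le N^{18}\pi^2$ outside $R_j$. Define
\[
\mathcal A=\bigcup_{0\le t\le t'<m}\mathcal A_{t,t'},\qquad \mathcal A_{t,t'}=\{(Z_t,Z_{t'})\notin R_{t'-t}\}.
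\]

Let $\varphi,\psi\ge0$ and $\tilde\varphi(z)=\E[\varphi(Z_0)\mid Z_t=z]$. The Markov property gives
\[
\E[\varphi(Z_0)\psi(Z_m);\mathcal A_{t,t'}]
=\int_{R_{t'-t}^c}\tilde\varphi(z)\,P^{m-t'}\psi(z')\,\mu_{t'-t}(dz,dz')
\le N^{18}\,\Pi\varphi\,\Pi\psi .
\]
The inequality extends from rectangles to all measurable sets. Hence the measure $\Pp((Z_0,Z_m)\in\cdot\,;\mathcal A)$ has a density $\varrho\le N^{20}$ with respect to $\pi^2$.

The measure $\Pp((Z_0,Z_{2m})\in\cdot\,;\mathcal A)$ then has density $(P^m)^*\varrho(z,\cdot)$. In $L^2(\pi)$, this function is within $N^{20}\|P^m-\Pi\|$ of the constant $\Pp(\mathcal A\mid Z_0=z)\le1$. For every measurable $U$ we obtain
\[
\mu_{2m}(U)-\pi^2(U)\le\Pp(\mathcal A^c)+N^{20}\|P^m-\Pi\| .
\]
The norms $\|P^j-\Pi\|$ are nonincreasing, so $(j+1)\|P^j-\Pi\|\le\trel$. They are also submultiplicative, so $\|P^m-\Pi\|\le2^{-\lfloor m/(2\trel)\rfloor}$. For $C$ large it follows that $\Pp(\mathcal A^c)\ge0.49$.

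Let $R$ be the union of $R_0,\dots,R_{m-1}$ and their transposes. Then $\pi^2(R)\le2N^{-17}$. Approximate $R$ by a symmetric finite union of rectangles, in the measure obtained by adding to $\pi^2$ the laws of all $(Z_t,Z_{t'})$ with $t,t'<m$. This gives a finite labeling and a symmetric relation of product measure at most $3N^{-17}$, for which the event in (ii) has probability at least $0.48$.

The labels violating (i) have total mass at most $3N^{-3}$. Delete all pairs that involve such a label. Now (i) holds, and the probability in (ii) has decreased by at most $3mN^{-3}$.
\end{proof}

Theorem~\ref{thm:lower} follows from this lemma and the next proposition, applied with $\epsilon=c\min\{\Delta_0,\sigma^2/L\}$.

\begin{proposition}\label{prop:main}
Suppose the chain has memory $(m,N^{-14})$ with $n$ labels, $\kappa\ge C\log(2m)$, and $\epsilon\le\Delta_0/4$. There is a dimension $d\le(NQ)^C\log n$ in which every $(T,Q)$-algorithm with $T\le c\kappa m/\log N$ has $\Pp(\Delta(\widehat x)>\epsilon)\ge3/4$ on some instance, even if it also receives loss values. This instance satisfies Assumption~\ref{ass:f}, and Assumption~\ref{ass:smooth} with noise bound $C\sqrt{L\epsilon}$.

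If the event in Definition~\ref{def:memory}(ii) has probability one, the instance also satisfies
\[
\int\|g(x,\cdot)-\nabla f(x)\|^2d\pi\le\mu\epsilon\qquad\text{for all }x.
\]
\end{proposition}

\subsection{Construction of the losses}

\paragraph{Sets of states.}
Let $B(z)=\{i:i\sim\iota(z)\}$. Let $\mathsf G$ be the set of states from which the event in Definition~\ref{def:memory}(ii) has probability at least $1/8$. Then $\pi(\mathsf G)\ge1/8$. Put $\varsigma(z)=\one_{\mathsf G}(z)/\pi(\mathsf G)$.

The label of a state in $\mathsf G$ is related to itself, so it has mass at most $N^{-14}$. By taking a union of such label classes, fix a set $\mathsf E$ with
\[
\frac1{200N}\le\pi(\mathsf E)\le\frac1{100N}.
\]

\paragraph{Stages.}
Group the levels into \emph{stages} of $h$ consecutive levels; the final stage may be shorter. Set $a_k=N^{-2}$ at the first level of each stage, and $a_k=a_{k-1}/\sqrt{0.999}$ at the other levels. Let $h$ be the least integer for which the last amplitude of a full stage exceeds $80m$. Then $h\le C\log N$.

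\paragraph{Random vectors.}
Draw all $u_k$ and $\xi_k(i)$, for $k\le J$ and $i\le n$, independently from $N(0,I_D/D)$. The \emph{tokens} are
\[
v_k(i)=u_k+a_k\xi_k(i).
\]
Put $\nu=N^{-4}$ and $N_0=\lceil10^5\nu^{-2}\rceil$. Let $\mathcal G$ be the event that all $u_k$ and $\xi_k(i)$ have norm in $[3/4,5/4]$, and that $|\ip{\xi_k(i)}{\xi_k(i')}|\le1/(2N_0)$ for all $k$ and $i\ne i'$. Gaussian tail bounds give $\Pp(\mathcal G)\ge0.99$ once $D\ge CN_0^2\log(nJ)$.

\paragraph{Forms and proxies.}
We use the linear form $y_k$ at every level. At each level that is not first in its stage we also use $y_k'=y_k+24y_{k-1}$. Both are described by data $(\mathbf r,\mathbf u,\boldsymbol\zeta)$, as follows:
\[
\begin{array}{c|ccc}
\text{form}&\mathbf r&\mathbf u&\boldsymbol\zeta(i)\\ \hline
y_k&r_k&u_k&\xi_k(i)\\
y_k'&(r_{k-1},r_k)&(24u_{k-1},u_k)&(24\sqrt{0.999}\,\xi_{k-1}(i),\,\xi_k(i))
\end{array}
\]
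For either form write $a=a_k$, $Y=\ip{\mathbf u}{\mathbf r}$ and $c_i=\ip{\boldsymbol\zeta(i)}{\mathbf r}$. The vector $\mathbf v(i)=\mathbf u+a\boldsymbol\zeta(i)$ is made of tokens: it equals $v_k(i)$ or $(24v_{k-1}(i),v_k(i))$.

For a state $z$ and $\vartheta\in\{16,32\}$, define
\begin{equation}\label{eq:phi}
\phi_\vartheta=\max\Big\{\sum_{i\in B(z)}\omega_i(c_i-\nu)-\frac{\|\omega\|^2}{2\vartheta}\ :\ \omega\in[0,\infty)^{B(z)},\ \sum_i\omega_i\le a\Big\}.
\end{equation}
The \emph{proxy} of the form is
\[
\check Y=Y+3\phi_{16}-2\phi_{32}.
\]
Call the form \emph{saturated} at $(x,z)$ if $16\sum_{i\in B(z)}(c_i-\nu)_+\ge a$.

\begin{lemma}[Proxies]\label{lem:proxy}
\leavevmode
\begin{enumerate}
\item[(a)] If $c_i<\nu$ for all $i\in B(z)$, then $\check Y=Y$ near $x$.
\item[(b)] If the form is saturated, then $\nabla_{\mathbf r}\check Y$ is a linear combination of those $\mathbf v(i)$ with $c_i>\nu$. Its coefficients depend only on $z$ and the numbers $c_i$.
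\item[(c)] If the form is not saturated, then $\check Y\le Y$.
\item[(d)] On $\mathcal G$, at most $N_0/2$ labels have $c_i\ge\nu$ at any given $x$, and $\check Y$ is tame as a function of $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The maximizer $\omega^\vartheta$ in \eqref{eq:phi} is the Euclidean projection of $(\vartheta(c_i-\nu))_i$ onto the feasible set. It equals $(\vartheta(c_i-\nu)_+)_i$ if this vector has sum at most $a$. Otherwise it equals $(\vartheta(c_i-\nu-t)_+)_i$, with $t>0$ chosen so that the sum is $a$. In both cases it vanishes where $c_i\le\nu$. Since the maximizer is unique,
\[
\nabla_{\mathbf r}\phi_\vartheta=\sum_i\omega_i^\vartheta\boldsymbol\zeta(i).
\]
Part (a) follows at once.

In (b), both maximizers have sum $a$. Hence $3\omega^{16}-2\omega^{32}$ also has sum $a$, and
\[
\nabla_{\mathbf r}\check Y=\mathbf u+\sum_i(3\omega^{16}_i-2\omega^{32}_i)\boldsymbol\zeta(i)
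=\sum_i\frac{3\omega^{16}_i-2\omega^{32}_i}{a}\,\mathbf v(i).
\]

In (c), we have $\omega^{16}=(16(c_i-\nu)_+)_i$ and $\phi_{16}=\|\omega^{16}\|^2/32$. Using $\omega^{16}$ as a feasible point for $\phi_{32}$ gives
\[
\phi_{32}\ge\Big(\frac1{16}-\frac1{64}\Big)\|\omega^{16}\|^2=\frac32\phi_{16}.
\]

For (d), take any set $I$ of at most $N_0$ labels. By Gershgorin's theorem, the Gram matrix of $(\boldsymbol\zeta(i))_{i\in I}$ has norm at most $577(25/16+1/2)\le1200$. Since $\|\mathbf r\|^2\le32$, we get $\sum_{i\in I}c_i^2\le38400$. This gives the bound on the number of labels with $c_i\ge\nu$.

Now take $\mathbf r,\mathbf r'$ of squared norm at most $32$. Let $I$ consist of the labels in $B(z)$ that have $c_i\ge\nu$ at one of these two points, so $|I|\le N_0$. Restricting \eqref{eq:phi} to $I$ changes neither maximizer. Projection onto a convex set is nonexpansive, so $\nabla_{\mathbf r}\phi_\vartheta$ is $1200\vartheta$-Lipschitz on this ball. Both $\phi_\vartheta$ and its gradient vanish at $\mathbf r=0$. Composing with $r$ proves tameness.
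\end{proof}

\paragraph{The losses.}
Put $\check y_0=1$. Let $\widetilde F(x,z)$ be the penalty of \eqref{eq:f} plus the following links:
\begin{align}
&1-\varsigma(z)\,s(\check y_{k-1})\,\Phi\big(\ip{v_k(\iota(z))}{r_k}\big)&&\text{if $k$ is first in its stage},\label{eq:first}\\
&1-s(\check y_{k-1})\,\Phi\big(\check y_k'\,s(\check y_k')-24\check y_{k-1}\big)&&\text{otherwise}.\label{eq:other}
\end{align}
If the proxies equal their forms, then \eqref{eq:other} is link $k$ of $f$ on $\mathcal G$. Indeed, $y_{k-1}>1/4$ implies $y_k'\ge1$. The purpose of writing the links this way is the following property:
\begin{equation}\label{eq:flat}
\text{the derivative of a link with respect to a proxy vanishes when that proxy is at most }\tfrac14 .
\end{equation}
Finally, correct the mean on the rare set $\mathsf E$:
\[
\bar e(x)=\int\widetilde F(x,z)\,\pi(dz)-f(x),\qquad
F(x,z)=\widetilde F(x,z)-\frac{\one_{\mathsf E}(z)}{\pi(\mathsf E)}\,\bar e(x).
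\]

\subsection{Verification of the assumptions}

\begin{lemma}\label{lem:regular}
On $\mathcal G$, the losses $F(\cdot,z)$ have mean $f$, are $C$-smooth, and satisfy $\|\nabla F-\nabla f\|\le C\sqrt J$. If $\pi(\mathsf G)=1$, then also $\int\|\nabla F-\nabla f\|^2d\pi\le CN^{-2}$.
\end{lemma}

\begin{proof}
The mean is $f$ by construction. Let $F^0(x,z)$ be obtained from $f$ by multiplying the product $s\Phi$ in the first link of each stage by $\varsigma(z)$. It has mean $f$. Put $e=\widetilde F-F^0$, so that $\bar e=\int e\,d\pi$. All links are tame, so $\nabla e$ is $C$-Lipschitz with norm at most $C\sqrt J$.

Say that $z$ \emph{reacts} at $x$ if some form has $c_i\ge\nu$ for some $i\in B(z)$. There are at most $2J$ forms. By Lemma~\ref{lem:proxy}(d) and Definition~\ref{def:memory}(i), the states that react at a given $x$ have mass at most
\[
JN_0N^{-14}\le N^{-4}.
\]
If $z$ does not react at $x$, Lemma~\ref{lem:proxy}(a) shows that $e(\cdot,z)$ agrees near $x$ with
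\[
e^0(\cdot,z)=-\varsigma(z)\sum_{k\text{ first}}s(y_{k-1})\Big[\Phi\big(y_k+N^{-2}\ip{\xi_k(\iota(z))}{r_k}\big)-\Phi(y_k)\Big].
\]
Since $\Phi$ is quadratic, $N^2e^0$ is a sum of tame links.

Given two points $x,x'$, use $e^0$ for the states that react at neither. Use the general bounds for the other states, whose mass is at most $2N^{-4}$. This gives
\[
\|\nabla\bar e(x)-\nabla\bar e(x')\|\le CN^{-2}\|x-x'\|,\qquad
\|\nabla\bar e(x)\|^2\le\int\|\nabla e(x,\cdot)\|^2d\pi\le CJN^{-4}.
\]
Since $1/\pi(\mathsf E)\le200N$, the smoothness and pointwise bounds follow. If $\pi(\mathsf G)=1$, then $F^0=f$ almost everywhere, and the variance is at most $CJN^{-4}(1+200N)\le CN^{-2}$.
\end{proof}

By \eqref{eq:scale}, the scaled instance has the noise bounds stated in Proposition~\ref{prop:main}.

\subsection{What a query reveals}

\paragraph{Windows.}
Put $t_0'=0$. For $j\ge1$, let $t_j$ be the first time $t\ge t'_{j-1}$ with $Z_t\in\mathsf G$. \emph{Window} $j$ is the longest interval $[t_j,t'_j)$, of length at most $m$, on which any two labels are related, equal labels included. It is nonempty when $t_j<\infty$; otherwise put $t_j'=\infty$. Let $S_j$ be its set of labels. Then
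\begin{equation}\label{eq:window}
|S_j|\le m,\qquad \iota(Z_t)\in S_j\subseteq B(Z_t)\quad\text{for all $t$ in window $j$}.
\end{equation}
At time $t$, call stage $j$ \emph{closed} if $t<t_j$, \emph{active} if $t_j\le t<t_j'$, and \emph{open} if $t\ge t_j'$. These notions depend only on the trajectory.

Condition on the trajectory. For a level $k$ of stage $j$, put
\[
\chi_k=\frac{a_ku_k-\sum_{i\in S_j}\xi_k(i)}{\sqrt{a_k^2+|S_j|}},\qquad
\mathcal H_k=\{\chi_k\}\cup\{\xi_k(i):i\notin S_j\}.
\]
The members of $\mathcal H_k$ are independent $N(0,I_D/D)$ vectors. They are uncorrelated with the tokens $v_k(i)$, $i\in S_j$, and hence independent of them. Each of $u_k,\xi_k(1),\dots,\xi_k(n)$ is a fixed linear combination of these tokens and the members of $\mathcal H_k$.

The \emph{permitted data} for a query $x$ at time $t$ are:
\begin{itemize}
\item the point $x$ and the trajectory;
\item all vectors of the open stages;
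\item the tokens $v_k(i)$, $i\in S_j$, of the active stage $j$, if there is one;
\item the numbers $\ip{u_k}{r_k}$ and $\ip{\xi_k(i)}{r_k}$ for all $k$ and $i$.
\end{itemize}
Call the query \emph{quiet} if $|\ip{w}{r_k}|\le\nu/30$ in the following two cases: $k$ is in a closed stage and $w\in\{u_k,\xi_k(1),\dots,\xi_k(n)\}$; or $k$ is in the active stage and $w\in\mathcal H_k$.

\begin{lemma}\label{lem:query}
There is a measurable function of the permitted data that equals $(\widetilde F(x,Z_t),\nabla\widetilde F(x,Z_t))$ whenever $\mathcal G$ holds and the query is quiet.
\end{lemma}

\begin{proof}
The permitted data determine all proxies, all link values, and the derivatives of the links in their scalar arguments. They also determine the penalty, its gradient and every $Dr(x_k)$. By the chain rule, it suffices to treat each scalar argument of each link. We show that its gradient is available or that its coefficient is zero.

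\emph{Proxies of open stages.} All their vectors are available.

\emph{Proxies of closed stages.} Quietness gives $|Y|<\nu$ and $|c_i|<\nu$ for all $i$. Hence $\check Y=Y\le1/4$, and \eqref{eq:flat} applies.

\emph{Proxies of the active stage $j$.} Quietness gives $|c_i|<\nu$ for $i\notin S_j$. If the form is saturated, Lemma~\ref{lem:proxy}(b) expresses its gradient through permitted tokens.

Suppose it is not saturated. Quietness of $\chi_k$ gives
\[
\Big|a_ky_k-\sum_{i\in S_j}\ip{\xi_k(i)}{r_k}\Big|\le(a_k+m)\frac{\nu}{30}.
\]
For the form $y_k'$, add $24\sqrt{0.999}$ times the same inequality at level $k-1$. This gives
\[
\Big|a_k\big(y_k+24\cdot0.999\,y_{k-1}\big)-\sum_{i\in S_j}c_i\Big|\le(a_k+m)\nu .
\]
Since $|y_{k-1}|\le5$, both kinds of form satisfy
\[
aY\le\sum_{i\in S_j}c_i+0.12\,a+(a+m)\nu .
\]
By \eqref{eq:window} and the failure of saturation, $\sum_{i\in S_j}c_i\le a/16+m\nu$. Lemma~\ref{lem:proxy}(c) and $a\ge N^{-2}$ now give
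\begin{equation}\label{eq:small}
\check Y\le Y\le0.1825+\nu+2m\nu N^2\le\tfrac14 .
\end{equation}
So \eqref{eq:flat} applies again.

\emph{The token in the first link \eqref{eq:first} of stage $j$.} It is available if the stage is open or active. Suppose the stage is closed. We show that $\varsigma(Z_t)s(\check y_{k-1})=0$, in three cases.
\begin{itemize}
\item If $j=1$ or stage $j-1$ is open, then $t'_{j-1}\le t<t_j$. Hence $Z_t\notin\mathsf G$ and $\varsigma(Z_t)=0$.
\item If stage $j-1$ is closed, then $\check y_{k-1}\le1/4$, as shown above.
\item If stage $j-1$ is active, consider the form $y_{k-1}$ at its last level. Only labels in $S_{j-1}$ have $c_i>\nu$, and each $c_i\le5$. Thus $16\sum_i(c_i-\nu)_+\le80m<a_{k-1}$. The form is not saturated, and \eqref{eq:small} gives $\check y_{k-1}\le1/4$.
\end{itemize}
The required function is the chain-rule formula that keeps the available terms and omits the others.
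\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $W=\lfloor J/(2h)\rfloor$. The condition $\kappa\ge C\log(2m)$ ensures $W\ge200$. It suffices to treat $T\le mW/16$, since $mW/16\ge c\kappa m/\log N$. Note that $T\le N$. Treat the output as one extra query at time $T-1$, so there are at most $M=\lceil QN\rceil+1$ queries.

Run the algorithm against a simulator that answers with the function from Lemma~\ref{lem:query}. Condition on the trajectory, and fix a level $k$ in stage $j$.
\begin{itemize}
\item Before time $t_j$, the simulated queries depend on the vectors of level $k$ only through their inner products with earlier values of $r_k$.
\item Before time $t'_j$, the same holds for the family $\mathcal H_k$, when the independent tokens $v_k(i)$, $i\in S_j$, are treated as side information.
\end{itemize}
Apply Lemma~\ref{lem:gauss} in both cases with $\theta=\nu/120$, including the other levels and the algorithm's randomness in $\Omega$. Choose
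\[
D=\big\lceil C(N_0^2+M\nu^{-2})\log(nJM)\big\rceil .
\]
A union bound over the levels shows that all simulated queries are quiet with probability at least $0.99$. The dimension $d=JD$ is at most $(NQ)^C\log n$.

By stationarity, the chain avoids $\mathsf E$ before time $T$ with probability at least $0.99$. Suppose that it does, that $\mathcal G$ holds, and that all simulated queries are quiet. Then Lemma~\ref{lem:query} and induction over the queries show that the real and simulated runs coincide.

The times $t_j$ and $t_j'$ are stopping times. By the strong Markov property and the definition of $\mathsf G$, each window that starts has length $m$ with conditional probability at least $1/8$. Thus $t'_W/m$ stochastically dominates a binomial variable with parameters $W$ and $1/8$. Chernoff's bound gives
\[
\Pp(t_W'<mW/16)\le e^{-W/64}\le0.05 .
\]
If $t'_W\ge T$, every level $k>J/2$ is in a closed stage at time $T-1$. Quietness of the output and Lemma~\ref{lem:pl} then give $f(\widehat x)>J/4$.

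With probability at least $0.9$, therefore, $\mathcal G$ holds and the algorithm fails. Some fixed choice of vectors in $\mathcal G$ has failure probability at least $0.9$. Lemmas~\ref{lem:pl} and~\ref{lem:regular} and the scaling complete the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}: the minimax complexity}\label{app:minimax}

The upper bound is Theorem~\ref{thm:upper}. We prove the two terms of the lower bound separately.

\subsection{The relaxation term}

Take $\Zs=\{0,1,2\}$ and $\pi=(q,q,1-2q)$, with $q\le1/3$. At each step the chain draws a fresh state from $\pi$ with probability $1/\rho$, and otherwise stays put. It is reversible, has $\trel=\rho$, and has valid uniform mixing time $\tau\ge\rho$.

Use the objective \eqref{eq:f} with independent $u_k\sim N(0,I_D/D)$. Let $k(x)=1+\max\{k\ge0:y_k>1/4\}$. Then $\partial_kH=0$ for $k>k(x)$. Let $U(x)$ be the vector whose block $k=k(x)$ is $\partial_kH\cdot Dr(x_k)u_k$ and whose other blocks vanish; put $U(x)=0$ if $k(x)=J+1$. Define
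\[
g(x,z)=\nabla f(x)+\Big(\frac{\one\{z=k(x)\bmod2\}}q-1\Big)U(x).
\]
This oracle is unbiased. When all $\|u_k\|\in[3/4,5/4]$, its noise has $L^p(\pi)$ norm at most $Cq^{-(p-1)/p}$. By \eqref{eq:scale}, the scaled oracle satisfies Assumption~\ref{ass:moment} if
\[
q=(C\mu\epsilon/\sigma^2)^{p/(2(p-1))}=C_p/b_\epsilon .
\]
The hypothesis on $\epsilon$ makes this at most $1/3$.

Define $j_{-1}=0$ and $j_t=j_{t-1}+\one\{Z_t=(j_{t-1}+1)\bmod2\}$. Then $Z_t\ne(j_t+1)\bmod2$ for every $t$. Suppose a query at time $t$ has $|y_k|\le1/4$ for all $k>j_t$. Then $k(x)\le j_t+1$, and in the case of equality the oracle removes $U(x)$. Its answer is therefore determined by $x$, $Z_t$, the vectors $u_k$ with $k\le j_t$, and the numbers $y_k$.

Simulate the oracle from these data, condition on the trajectory, and apply Lemma~\ref{lem:gauss} to each $u_k$ over the times with $j_t<k$. For $D$ large, the following holds with probability at least $0.98$: all $\|u_k\|\in[3/4,5/4]$, the two runs coincide, and the output has $|y_k|\le1/4$ for all $k>j_{T-1}$.

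Each increase of $j_t$ after time $0$ requires a fresh draw from $\{0,1\}$. Hence $\E j_{T-1}\le1+2qT/\rho$. If $J\ge100$ and $T\le J\rho/(100q)$, Markov's inequality gives $j_{T-1}\le J/2$ with probability at least $0.9$. Lemma~\ref{lem:pl} and averaging over the $u_k$ yield $T^\star\ge c_p\kappa\rho b_\epsilon$.

\subsection{The mixing term}

If $\tau\le C\log(\kappa\tau)$, the preceding bound already dominates this term. Otherwise put $\ell=\lfloor\tau/2\rfloor$.

For every sufficiently large $n$, there is a $16$-regular graph on $n$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $8$ \cite{friedman}. Take $n=4^\ell$ and the stationary simple random walk. It has $\trel\le2$. Its total-variation distance to $\pi$ after $j$ steps is at most $2^{\ell-j}$, so $\tau$ is a valid uniform mixing time.

Put $m=\lfloor\ell/4\rfloor$, and relate two vertices when their distance is less than $m$. Each vertex is related to a set of mass at most
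\[
16^m/n\le2^{-\ell}\le(\kappa m)^{-14}.
\]
The event in Definition~\ref{def:memory}(ii) has probability one. Proposition~\ref{prop:main} therefore gives hard instances with noise variance at most $\mu\epsilon\le\sigma^2$. They satisfy Assumption~\ref{ass:moment}, so $T^\star\ge c\kappa\tau/\log(\kappa\tau)$.\qed

\section{Proof of Corollary~\ref{cor:gap}: a spectral gap alone}\label{app:gap}

For the lower bound, apply Theorem~\ref{thm:lower} with $m=\lfloor e^{c\kappa}\rfloor$. The condition on $\kappa$ ensures $m\ge C\trel\log(\kappa m)$.

For the upper bounds, let $g_k(\cdot)$ be the average of $g(\cdot,Z_t)$ over the $k$-th block of $m$ transitions. Starting both sequences at $0$, compare
\[
w_{k+1}=w_k-g_k(w_k)/L\qquad\text{with}\qquad w^\circ_{k+1}=w^\circ_k-\nabla f(w_k^\circ)/L .
\]
For $K=\lceil\kappa\log(4\Delta_0/\epsilon)\rceil$, the PL inequality gives $\Delta(w_K^\circ)\le\epsilon/4$. The points $w_k^\circ$ are deterministic, so summing covariances gives
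\[
\E\|g_k(w_k^\circ)-\nabla f(w^\circ_k)\|^2\le2\trel\sigma^2/m .
\]
The map $w\mapsto w-g_k(w)/L$ is $2$-Lipschitz, and it is $1$-Lipschitz when the losses are convex. Hence
\[
\E\|w_K-w_K^\circ\|\le\frac{A_K\,\sigma}{L}\sqrt{\frac{2\trel}{m}},
\]
where $A_K=2^K$ in general and $A_K=K$ in the convex case.

By Markov's inequality and \eqref{eq:sqrt}, we have $\Delta(w_K)\le\epsilon$ with probability at least $3/4$ once $m\ge64A_K^2\trel\sigma^2/(L\epsilon)$. Since $K\le C\kappa$ and $\sigma^2/(L\epsilon)=1/c_1$, the total number $Km$ of transitions satisfies both upper bounds.\qed

\end{document}
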